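# The Privacy-Utility Trade-off of Composite Empirical Risk Minimization for Every Convex Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a model under differential privacy costs accuracy, and the cost depends on the regularizer and on the scale of each gradient coordinate. Tight bounds on this cost are known only for particular geometries. In this paper, we determine it under concentrated differential privacy for every convex regularizer of superlinear growth (including every compact convex constraint), all coordinate-wise Lipschitz constants, and all sample sizes. Up to a polylogarithmic rescaling of the Lipschitz constants, the optimal excess risk is given by a fixed-point formula in the covering numbers of the regularizer's sublevel sets. It is attained by a method that reads one noisy partial derivative per iteration and periodically reallocates the privacy budget across coordinates. The main tool is a new change-of-density theorem for convex subsets of $\ell_1$. For $(\epsilon,\delta)$-privacy, the formula remains tight for all separable regularizers, but can be beaten polynomially for a non-separable one.

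## 1 Introduction

A model fitted to personal records can reveal those records. The usual protection is to solve the empirical risk minimization (ERM) problem under differential privacy (Chaudhuri et al., 2011). We study the composite problem

$$
w^*\in\arg\min_{w\in\mathbb R^p}\Big\{F(w)=f(w)+\psi(w)\Big\},\qquad f(w)=\frac1n\sum_{i=1}^n\ell(w;d_i),\tag{1}
$$

where $D=(d_1,\dots,d_n)$ is a private dataset, the loss $\ell$ is convex and $L_j$-Lipschitz in coordinate $j$, and $\psi$ is a public convex regularizer.

Privacy forces an error in solving (1). Bassily et al. (2014) determined this error for the Euclidean ball, and Talwar et al. (2014) showed that other constraint sets can be much easier. Mangold et al. (2022) showed that imbalance between coordinates also helps, through their private coordinate descent algorithm DP-CD. They assume a separable $\psi$, and their lower bound needs well-spread $L_j$. They suggest that a better algorithm could move its privacy budget between coordinates as it runs, in the manner of an active set method. Two questions lie behind these works. What is the optimal error for a *given* $\psi$, $L$ and $n$? Do noisy partial derivatives suffice to reach it?

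In this paper, we answer both for $\rho$-zero-concentrated differential privacy (zCDP), the guarantee that DP-CD satisfies. We define a *critical level* $a^*(\psi,L)$ from the covering numbers of sublevel sets of $\psi$, and prove that the minimax excess risk $\mathcal R(\psi,L)$ satisfies

$$
a^*(\psi,L/512)\ \le\ \mathcal R(\psi,L)\ \le\ a^*(\psi,\Gamma L),\qquad \Gamma=\operatorname{polylog}(pn).\tag{2}
$$

For minimization over an arbitrary compact convex set $W$, this reads

$$
\mathcal R=\widetilde\Theta\Big(\sup_{r>0}\ r\,\min\Big\{1,\frac{\sqrt{\log N(W,r)}}{n\sqrt\rho}\Big\}\Big),
$$

where $N$ is the covering number in the norm $\sum_jL_j|w_j|$. No symmetry is assumed, and $p$ may be far larger than $n$.

Our contributions are the following.

1. We give a private coordinate method for arbitrary, possibly non-separable, regularizers and prove the upper bound in (2).
2. We prove the matching lower bound against all zCDP algorithms. It persists for smooth objectives up to an additive $O(1/n^2)$ term.
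3. We extend the formula to $(\epsilon,\delta)$-privacy for separable regularizers, and show that it does not extend in general.

Section 2 sets up the problem. Section 3 presents the algorithm and its guarantees, and Section 4 gives the lower bounds. We discuss earlier work in Section 5 and conclude in Section 6.

## 2 Preliminaries

**Norms.** For $L_1,\dots,L_p>0$, let $\|w\|_{1,L}=\sum_jL_j|w_j|$. The unit ball of the dual norm is $\Theta_L=\prod_j[-L_j,L_j]$. We write $N(A,r)$ for the least number of sets of $\|\cdot\|_{1,L}$-diameter at most $r$ that cover $A$.

**Regularity assumptions.** Each $\ell(\cdot;d):\mathbb R^p\to\mathbb R$ is convex and *$L$-component-Lipschitz*, meaning $1$-Lipschitz for $\|\cdot\|_{1,L}$. We fix a measurable choice of subgradients $\nabla\ell(w;d)\in\Theta_L$ and let $\nabla f$ be their average. We call $f$ *$M$-component-smooth* if

$$f(w)\le f(v)+\langle\nabla f(v),w-v\rangle+\tfrac12\textstyle\sum_jM_j(w_j-v_j)^2\quad\text{for all }v,w.$$

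Our upper bound does not need smoothness.

The regularizer $\psi:\mathbb R^p\to\mathbb R\cup\{\infty\}$ is proper, closed and convex, with $\psi(w)/\|w\|\to\infty$ as $\|w\|\to\infty$. This covers strongly convex penalties, and any convex penalty, such as the LASSO, combined with a bound on $w$.

**Differential privacy.** An algorithm $\mathcal A$ is $\rho$-zCDP if the Rényi divergences satisfy $D_\alpha(\mathcal A(D)\|\mathcal A(D'))\le\alpha\rho$ for all $\alpha>1$ and all $D,D'$ differing in one record. We use the following facts (Bun and Steinke, 2016).

- Adding $\mathcal N(0,\sigma^2)$ noise to a query of sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP.
- The parameters add under adaptive composition.
- For datasets differing in $m$ records, the bound holds with $m^2\rho$ in place of $\rho$.

An algorithm is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]+\delta$ for all such $D,D'$ and all events $E$. For $\epsilon\le1$ and $\delta<1/3$, this follows from zCDP with $\rho=\epsilon^2/(6\log(1/\delta))$ (Mangold et al., 2022, Appendix B).

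We assume $\rho\le1/6$, and set $\nu=n\sqrt\rho$ and $\lambda=\log(4p\nu)$. We also assume $\nu\ge2$. We write $A\lesssim B$ if $A\le C\lambda^CB$ for a universal constant $C$. The minimax excess risk is

$$\mathcal R(\psi,L)=\sup_\ell\ \inf_{\mathcal A\ \rho\text{-zCDP}}\ \sup_D\ \mathbb E\,[F(\mathcal A(D))-F(w^*)].$$

**The critical level.** For $\theta\in\mathbb R^p$ and $a>0$, define the tilted regularizer and its sublevel sets:

$$\psi_\theta(w)=\psi(w)+\langle\theta,w\rangle-\min_v\{\psi(v)+\langle\theta,v\rangle\},\qquad W(\theta,a)=\{w:\psi_\theta(w)\le a\}.$$

These sets are compact and convex.

**Definition 2.1.** With the convention $\sup\emptyset=0$, let

$$
\mathcal E_L(A)=\sup_{r>0}\ r\min\Big\{1,\frac{\sqrt{\log N(A,r)}}{\nu}\Big\},
$$
$$
a^*(\psi,L)=\sup\{a>0:\ \mathcal E_L(W(\theta,a))\ge a\text{ for some }\theta\in\Theta_L\}.
$$

Note that $\mathcal E_{cL}=c\,\mathcal E_L$. If $\psi$ is the indicator of $W$, then $a^*=\mathcal E_L(W)$. If $\psi$ is homogeneous of degree $\gamma>1$, then $a^*(\psi,cL)=c^{\gamma/(\gamma-1)}a^*(\psi,L)$. In both cases the two sides of (2) differ by a polylogarithmic factor. In general we keep $\Gamma$ inside $a^*$, since the risk itself can go from zero to a positive value when $L$ doubles. An example is $\psi=\|\cdot\|_{1,L}$ restricted to a ball around the origin.

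## 3 Private Coordinate Descent with Budget Reallocation

By rescaling the coordinates, we may take $L=(1,\dots,1)$. We then write $\|\cdot\|$ for the $\ell_1$-norm, $\Theta=[-1,1]^p$ and $\mathcal E=\mathcal E_L$.

### 3.1 The Algorithm

Sampling coordinate $j$ with probability $q_j$ gives it a share $q_j$ of the privacy budget. The accumulated noise is then of the order of $G_q/\nu$, where $G_q\sim\mathcal N(0,\operatorname{diag}(1/q_j))$. Our main technical result says that every convex set admits a good allocation.

**Theorem 3.1 (Change of density).** *There is a number $1\le\kappa\lesssim1$, depending only on $p$ and $\nu$, with the following property. Let $W$ be compact and convex, $K=W-W$, and $a>0$ with $\mathcal E(W)\le a$. Then there are a probability vector $q$ with all $q_j\ge1/(2p)$ and a finite symmetric set $V$ such that:*

1. *the Hausdorff distance between $K$ and $V$ in $\ell_1$ is at most $\kappa a$;*
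2. *$\mathbb E\max_{v\in V}\langle G_q,v\rangle\le\kappa a\nu$;*
3. *$\log|V|\le\kappa\nu^2$.*

*Sketch of Proof.* (Complete proof in Appendix A.) The hypothesis controls covering numbers in $\ell_1$, while Gaussian widths depend on a larger, weighted $\ell_2$-norm. The two differ on vectors with tall, narrow spikes. By convexity, the average of $s$ random points of $K$ lies in $K$, so it has a short approximate description. We show that the spikes of each point can be decoded from a few such descriptions. The spikes therefore carry only about a $1/s$ fraction of the entropy, which compensates for their larger $\ell_2$-norm. ∎

Given $V$ and $\beta>0$, let $h(z)=\max_{v\in V}\langle z,v\rangle$ and $\gamma=\beta/(1+\log|V|)$. Define

$$
\tilde h(z)=\gamma\log\sum_{v\in V}e^{\langle z,v\rangle/\gamma},\qquad
\Phi(z,\tau)=\beta\log\mathbb E_{\zeta\sim\mathcal N(0,\operatorname{diag}\tau)}\,e^{\tilde h(z+\zeta)/\beta}.
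$$

Here $\tau_j$ is the noise variance that coordinate $j$ has left to receive. We fix the parameters

$$
S=1+\lceil\log_{4/3}\nu^2\rceil,\qquad \delta_0=\frac1{48S\nu^2},
$$
$$
\Gamma=8\kappa\sqrt S\,\big(18+4\log(1/\delta_0)\big),\qquad T=\big\lceil64p^2\nu^2(2+\kappa\nu^2+1/\delta_0)\big\rceil,
$$

and a finite grid $\Theta'\subset\Theta$ within $\ell_\infty$-distance $1/(2\nu)$ of every point of $\Theta$.

**Algorithm 1.** *Input:* a level $a>a^*(\psi,\Gamma L)$. Set $\theta^0=0$. For $s=0,\dots,S-1$:

1. Set $\Delta_s=a(4/3)^{S-1-s}$ and $W=W(\theta^s,2\Delta_s)$. Pick $c\in W$, and let $\varphi(u)=\min_{w\in W}\{\psi(w)+\|u-w\|\}$.
2. Take $(q,V)$ from Theorem 3.1, applied to $W$ at level $2\Delta_s/\Gamma$. Set $\beta=4\kappa\sqrt S\Delta_s/\Gamma$.
3. Set $z=0$ and $\tau_j=4S/(\nu^2q_j)$ for all $j$.
4. For $t=0,\dots,T-1$:
   - set $u_t=c+\nabla_z\Phi(z,\tau)$;
   - draw $j\sim q$ and $\eta\sim\mathcal N(0,2ST/\nu^2)$, and set $\hat g_t=(\nabla_jf(u_t)+\eta)e_j/q_j$;
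   - update $z\leftarrow z-(\hat g_t+\nabla\varphi(u_t))/T$ and $\tau_j\leftarrow\big(\tau_j-2S/(\nu^2Tq_j^2)\big)_+$.
5. Let $\hat w\in W$ attain the minimum defining $\varphi(\frac1T\sum_tu_t)$.
6. Let $\hat\theta$ minimize $h(\theta-\frac1T\sum_t\hat g_t)$ over $\Theta'$, and set $\theta^{s+1}=(\theta^s+\hat\theta)/2$.

*Return* the last $\hat w$ as $w_{priv}$.

Step 2 is well defined because, by Definition 2.1,

$$\mathcal E(W(\theta,\Delta))<\Delta/\Gamma\qquad\text{for all }\theta\in\Theta,\ \Delta\ge a.\tag{3}$$

### 3.2 Privacy Guarantees

**Theorem 3.2.** *Algorithm 1 is $\rho$-zCDP.*

*Proof.* The data enter only through $ST$ adaptively chosen partial derivatives. Each has sensitivity $2/n$ and receives noise of variance $2ST/\nu^2$, so it costs $\nu^2/(n^2ST)=\rho/(ST)$. ∎

This is the same noise calibration as in DP-CD.

### 3.3 Utility Guarantees

**Theorem 3.3.** *For every $\psi$, $L$ and $a>a^*(\psi,\Gamma L)$, Algorithm 1 satisfies*

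$$\mathbb E[F(w_{priv})-F(w^*)]\le a$$

*on every dataset. Here $\Gamma\lesssim1$, and the algorithm reads $\widetilde O(p^2\nu^4)$ partial derivatives of $f$.*

*Sketch of Proof.* (Complete proof in Appendix B.) We maintain $\psi_{\theta^s}(w^*)\le\Delta_s$, so that $W$ is a working set containing $w^*$. The potential $\Phi$ anticipates all future noise, so the inner loop pays only the Gaussian width of $V$. Its averaged gradient gives a tilt $\hat\theta$ for which $w^*$ is nearly optimal on $W$. Moving halfway to $\hat\theta$ contracts $\Delta_s$. ∎

The result covers several other common notions of Lipschitzness.

**Corollary 3.4.** *Let $\|\cdot\|_X$ be a norm on $\mathbb R^p$ that embeds isometrically in $L_1$, such as an $\ell_r$-norm with $1\le r\le2$ or a weighted sum of block Euclidean norms. Define $a^*$ using multiples of this norm and the corresponding dual balls. Then (2) holds for losses that are $1$-Lipschitz in $\|\cdot\|_X$.*

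*Proof.* By Talagrand (1990), there is a linear map $J$ into dimension $O(p\log 2p)$ with $\|w\|_X\le\|Jw\|_1\le2\|w\|_X$. Transport $\psi$ to the range of $J$ and set it to $\infty$ elsewhere. Extend each loss by $u\mapsto\inf_w\{\ell(w;d)+\|u-Jw\|_1\}$. Tilts in $\Theta$ pull back to tilts of dual norm at most $2$, so Theorem 3.3 gives the upper bound with $2\Gamma$. The proof of the first part of Theorem 4.1 below works in any norm. ∎

### 3.4 Comparison with Existing Guarantees

| Method | Regularizer | Excess risk, up to logarithms | Known to be tight for |
|---|---|---|---|
| DP-SGD (Bassily et al., 2014) | constraint $W$ | $\sqrt p\,\lVert L\rVert_2\operatorname{diam}_2(W)/\nu$ | Euclidean ball, equal $L_j$ |
| DP-CD (Mangold et al., 2022) | separable | $R_M\big(p\sum_jL_j^2/M_j\big)^{1/2}/\nu$ | worst case, well-spread constants |
| Gopi et al. (2023) | constraint $W$ | $\sqrt p\operatorname{diam}_{1,L}(W)/\nu$ | ball of $\lVert\cdot\rVert_{1,L}$ |
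| This paper | arbitrary | $a^*$, in the sense of (2) | every $\psi$, $L$ and $n$ |

In the table, $R_M$ is the initial distance to optimality used by Mangold et al.

The optimal rate need not scale as $1/n$ or $1/n^2$. Fix $d\ge3$ and let $m$ be a power of two. Let $W$ be the set of coordinate-wise monotone arrays $\{1,\dots,m\}^d\to[0,1]$, so that $p=m^d$, and let $L_j=1/p$. Appendix D shows that

$$\mathcal R=\widetilde\Theta\big(\min\{\nu^{-2/d},\ p^{1/2-1/d}/\nu\}\big).\tag{4}$$

The earlier bounds for constraint sets in the table give $\sqrt p/\nu$. The Gaussian width of $W$ gives at best the second term of (4). Both are vacuous when $p$ is a large power of $n$, while the true risk tends to zero.

## 4 Lower Bounds

The proofs for this section are in Appendix C. The first result completes (2).

**Theorem 4.1.** *For every $\psi$ and $L$, we have $\mathcal R(\psi,L)\ge a^*(\psi,L/512)$. If accuracy is required only when $f$ is $M$-component-smooth, the minimax excess risk is still at least*

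$$a^*(\psi,L/512)-\min\{1,p/\nu^2\}\sum_jL_j^2/M_j.$$

Thus full gradients, correlated noise and sampling-based mechanisms can improve on noisy partial derivatives only by a polylogarithmic rescaling of $L$.

The second statement addresses the role of smoothness, which Mangold et al. left open. For a constraint set with more than one point, $a^*$ decays no faster than $1/n$, while the correction decays as $1/n^2$. Smoothness of $f$ therefore does not improve the rate on any such set once $n$ is large.

We now turn to $(\epsilon,\delta)$-DP. Theorem 3.3 applies there with an extra factor $\sqrt{6\log(1/\delta)}$ in $\Gamma$, if $a^*$ is computed with $\nu=n\epsilon$ and $n\epsilon\ge2\sqrt{6\log(1/\delta)}$. This is tight for separable regularizers.

**Theorem 4.2.** *Let $\psi$ be separable, $\epsilon\le1/10$, $\delta\le1/(40n)$ and $\nu=n\epsilon\ge2$. The minimax excess risk under $(\epsilon,\delta)$-DP is at least $a^*(\psi,L/\Gamma')$ for some $\Gamma'\lesssim1$.*

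Separability cannot be dropped, because the two privacy notions can have polynomially different costs.

**Theorem 4.3.** *For every $n\ge2$, there is a polytope in dimension $p=O(n^6)$ with the following property for $L_j=1/p$. Under $\rho$-zCDP with $\rho\le1/6$, the minimax excess risk is at least $2^{-10}$. Under $(\epsilon,\delta)$-DP with $\epsilon,\delta\in(0,1]$, it is $O\big((\log(5n/\delta)/(n\epsilon))^{1/3}\big)$.*

## 5 Related Work

**DP-ERM.** Talwar et al. (2014) introduced upper bounds in terms of Gaussian widths, with lower bounds for specific sets. Asi et al. (2021) treated the $\ell_1$-ball. Gopi et al. (2023) gave upper bounds in general norms through strongly convex regularizers, and Gu et al. (2026) improved the associated sampling cost. These works do not give a matching lower bound for each regularizer. Solving a sequence of shrinking subproblems follows Feldman et al. (2020). Our subproblems are sublevel sets of $\psi$ selected by a dual variable.

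**Geometry of privacy.** Packing lower bounds go back to Hardt and Talwar (2010), and Bun and Steinke (2016) adapted them to zCDP. Theorem 4.1 applies their method to $\ell_1$ losses like those of Asi et al. (2021) and Lee et al. (2021). The work closest to our upper bound is that of Błasiok et al. (2019) on query release. They use coarse covers, chaining and the quantity $r\sqrt{\log N}$, and match the packing bound on sample complexity up to a factor $\widetilde O(1/\alpha)$ at accuracy $\alpha$. Step 6 of our algorithm is a projection in the manner of Nikolov et al. (2013). Entropy fixed points are classical in non-private estimation (Yang and Barron, 1999).

**Private coordinate descent.** Mangold et al. (2023) choose coordinates greedily. Maranjyan et al. (2024) use a fixed importance sampling distribution, and leave composite and non-separable problems open.

**Proof techniques.** Our inner loop is dual averaging (Nesterov, 2009) with a random playout potential (Rakhlin et al., 2012). Changes of density for subspaces of $L_1$ and operators into $L_1$ are classical (Maurey, 1974; Bourgain et al., 1989). We are not aware of a version that assumes only an entropy bound on a convex set. Its decoding step is in the spirit of encoding proofs of the sunflower lemma (Rao, 2020). Theorem 4.2 uses fingerprinting (Bun et al., 2014, 2017), and Theorem 4.3 uses thresholded noisy histograms (Korolova et al., 2009).

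## 6 Conclusion and Discussion

The cost of concentrated privacy in composite ERM is determined by the covering numbers of the regularizer's tilted sublevel sets. Noisy partial derivatives attain it, with logarithmically many reallocations of the privacy budget.

Our result is information-theoretic. The algorithm makes polynomially many queries to the data, but we do not know how to compute $q$, $V$ and $\Phi$ efficiently. We have not optimized the power of the logarithm. Two regimes remain open: non-separable regularizers under $(\epsilon,\delta)$-DP, and objectives so smooth that the correction in Theorem 4.1 dominates.

## Appendix A. Proof of Theorem 3.1

For a symmetric set $Q$, let $N(A,Q)$ be the least number of sets $P$ with $P-P\subset Q$ that cover $A$. For $b\in\mathbb R_+^p$, let

$$d_b(v)=\sum_j(|v_j|-b_j)_+,\qquad Q(b,r)=\{v:d_b(v)\le r\}.$$

Note that $d_{b+b'}(v+v')\le d_b(v)+d_{b'}(v')$. For a probability vector $q$, let $|v|_q=(\sum_jv_j^2/q_j)^{1/2}$. This is the standard deviation of $\langle G_q,v\rangle$, and $\|v\|\le|v|_q$ by Cauchy–Schwarz.

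### A.1 Decoding Lemma

**Lemma A.1.** *Let $v_1,\dots,v_s$ be independent, and let $Z\in[0,z]$ be a random variable with mean $c>0$. Then*

$$\sum_i\mathbb E\big(\mathbb E[Z\mid v_i]-2c\big)_+\le c\log(z/c).$$

*Proof.* The events $A_i=\{\mathbb E[Z\mid v_i]>2c\}$ are independent. Let $Y=\sum_i(1_{A_i}-2\Pr[A_i])$. The left side equals $\mathbb E[ZY]$, and

$$\mathbb Ee^Y=\prod_i\big(1+(e-1)\Pr[A_i]\big)e^{-2\Pr[A_i]}\le1.$$

The variational inequality for entropy gives $\mathbb E[ZY]\le\mathbb E[Z\log(Z/c)]+c\log\mathbb Ee^Y\le c\log(z/c)$. ∎

**Lemma A.2.** *Let $K'$ be symmetric and convex, with $\log N(K',r)\le sk$ for an integer $s\ge1$ and some $k\ge1$. Let $U\subset K'$ be nonempty. Assume that $\mathbb E\|\sum_{i\le s}\xi_iv_i\|\le B$ for all $v_1,\dots,v_s\in U$, where the $\xi_i$ are independent uniform signs. Then some $b\in\mathbb R_+^p$ satisfies*

$$\|b\|\le16B+32sr,\qquad \log N\big(U,Q(b,70\lambda r)\big)\le21\lambda k.$$

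*Proof.* Fix a finite $r$-net $U'\subset U$, and a map $\chi$ on $K'$ with at most $e^{sk}$ values and $\|\chi(x)-x\|\le r$. Given a law $\pi$ on $U'$, draw $v_1,\dots,v_s$ independently from $\pi$ and set

$$X=\sum_i\xi_iv_i,\qquad\hat X=s\,\chi(X/s),\qquad Z=\hat X-X.$$

Here $X/s\in K'$ by convexity and symmetry, and $\|Z\|\le sr$. Let $c_j=\mathbb E|Z_j|$ and $b(\pi)_j=4\,\mathbb E|X_j|+8c_j$. The vector $b(\pi)$ is continuous in $\pi$, and $\|b(\pi)\|\le4B+8sr$.

Let $m$ be the least odd integer that is at least $8\log(4p)$. Put $r'=17\lambda r$ and $k'=2mk+2\le21\lambda k$.

**Decoding.** We claim that for every $\pi$ there is $y\in\mathbb R^p$ with

$$\pi\{v:d_{b(\pi)}(v-y)<r'\}>e^{-k'}.\tag{5}$$

Consider the observation $O=\xi_1\hat X=v_1+\xi_1(\sum_{i\ge2}\xi_iv_i+Z)$. The pairs $(v_i,\xi_i)$ are independent and play symmetric roles, so

$$I(v_1;O)\le I\big((v_1,\xi_1);\hat X\big)\le H(\hat X)/s\le k.$$

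Given $v_1$, draw $m$ conditionally independent copies of $O$, and let $Y$ be their coordinate-wise median. Then $I(v_1;Y)\le mk$.

Let $g_j=\mathbb E[\,|Z_j|\mid v_1]$. Jensen's inequality gives $\mathbb E|\sum_{i\ge2}\xi_iv_{ij}|\le\mathbb E|X_j|$. By Markov's inequality, given $v_1$, each copy has $|O_j-v_{1j}|>4(\mathbb E|X_j|+g_j)$ with probability at most $1/4$. By Hoeffding's inequality, with probability at least $1-pe^{-m/8}\ge3/4$, all $j$ satisfy

$$|Y_j-v_{1j}|\le4(\mathbb E|X_j|+g_j)\le b(\pi)_j+4(g_j-2c_j)_+.$$

Apply Lemma A.1 to each $|Z_j|$. By symmetry and $\sum_jc_j\le sr$,

$$\mathbb E\sum_j(g_j-2c_j)_+\le\frac1s\sum_jc_j\log\frac{sr}{c_j}\le r\log(ep)\le\lambda r.$$

By Markov's inequality again, $d_{b(\pi)}(v_1-Y)\le16\lambda r<r'$ with probability at least $1/2$.

If (5) failed for all $y$, this event would have probability at most $e^{-k'}$ for independent copies of $v_1$ and $Y$. Data processing would give $I(v_1;Y)\ge k'/2-\log2>mk$, a contradiction. This proves (5).

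**Fixed point.** Let $\Pi(\pi)$ be the set of laws $\pi'$ on $U'$ such that

$$\pi'\{v:d_{b(\pi)}(v-y)<r'\}\le e^{-k'}\quad\text{for all }y.$$

These sets are convex. The correspondence has a closed graph, because $U'$ is finite, $b(\cdot)$ is continuous, and the inequality defining the events is strict. By (5) it has no fixed point. Kakutani's theorem therefore implies that $\Pi(\pi)$ is empty for some $\pi$. Write $b_0=b(\pi)$ for this law.

**Covering.** Let $P\subset U'$ be maximal such that $d_{2b_0}(v-v')\ge2r'$ for distinct $v,v'\in P$. Each set $\{v:d_{b_0}(v-y)<r'\}$ contains at most one point of $P$. The uniform law on $P$ is not in $\Pi(\pi)$, so $|P|<e^{k'}$.

By maximality, every $v\in U$ has $d_{2b_0}(v-v')\le2r'+r$ for some $v'\in P$. Two points assigned to the same $v'$ differ by an element of $Q(4b_0,4r'+2r)$. Take $b=4b_0$. ∎

### A.2 Covering in a Weighted Euclidean Norm

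Let $1\le k\le\nu^2$. From $\mathcal E(W)\le a$ we get $\log N(W,2a\nu/\sqrt k)\le k/4$. The case $k=1$ forces $N=1$. Hence

$$\operatorname{diam}W\le2a\nu,\qquad\log N\big(2K,8a\nu/\sqrt k\big)\le k.\tag{6}$$

Let $J=\lfloor\log_2\nu\rfloor$.

**Lemma A.3.** *There are a positive probability vector $\bar q$ and an integer $1\le\kappa_1\lesssim1$ such that $\log N(K,D_l)\le\kappa_14^l$ for $l=0,\dots,J$, where*

$$D_l=\{v'+v'':\ |v'|_{\bar q}\le\kappa_1a\nu2^{-l},\ \|v''\|\le\kappa_1a\}.$$

*Proof.* Fix $l$. Put $k=4^l$, $A=560\lambda a\nu2^{-l}$ and $r_i=A2^{-i}$. Let $U_0=2K\cap Q(0,r_0)$, so that $\log N(K,U_0)\le k$ by (6). For $1\le i\le J-l$, we construct positive vectors $b_i$ with

$$\|b_i\|=625J^2A2^i,\qquad\log N\big(U_{i-1},Q(b_i,r_i)\big)\le21\lambda k,\tag{7}$$

and set $U_i=U_{i-1}\cap Q(b_i,r_i)$ and $q^i=b_i/\|b_i\|$.

Suppose $b_1,\dots,b_i$ are constructed, and let $v\in U_i$. Clip $v$ coordinate-wise at $b_1$ to get $v^1$, clip the remainder at $b_2$ to get $v^2$, and so on. The remainder after step $u$ has norm at most $d_{b_u}(v)\le r_u$. Thus $|v^u_j|\le b_{uj}$ and $\|v^u\|\le r_{u-1}$, which gives

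$$v=\sum_{u\le i}v^u+v'',\qquad|v^u|_{q^u}\le\sqrt{\|b_u\|\,r_{u-1}}=25\sqrt2\,JA,\qquad\|v''\|\le r_i.\tag{8}$$

Now let $i<J-l$ and $s=4^{i+1}$. A randomly signed sum of $s$ vectors of $|\cdot|_{q^u}$-norm at most $R$ has expected $\ell_1$-norm at most $\sqrt sR$. By (8), the set $U_i$ satisfies the hypothesis of Lemma A.2 with

$$B=A2^{i+1}\big(25\sqrt2J^2+2\big).$$

Apply that lemma with $K'=2K$ and $r=8a\nu/\sqrt{sk}$. This is allowed by (6), since $sk\le\nu^2$, and we have $70\lambda r=r_{i+1}$. The resulting vector has norm at most

$$A2^{i+1}\big(400\sqrt2J^2+33\big)<625J^2A2^{i+1}.$$

Enlarging it gives $b_{i+1}$ as in (7), which completes the induction.

A set whose differences lie in $U_{i-1}$ is contained in a translate of $U_{i-1}$. Hence

$$N(K,U_i)\le N(K,U_{i-1})\,N\big(U_{i-1},Q(b_i,r_i)\big),$$

and so $\log N(K,U_{J-l})\le(1+21\lambda J)4^l$.

Let $\bar q$ be the average of the at most $J^2$ vectors $q^u$ obtained over all $l$. Then $|\cdot|_{\bar q}\le J|\cdot|_{q^u}$. Since $r_{J-l}\le1120\lambda a$, equation (8) gives $U_{J-l}\subset D_l$ for a suitable $\kappa_1\lesssim1$. ∎

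### A.3 Chaining

**Coarsest scale.** Let $m=2\kappa_1$. Greedily choose $x_1,x_2,\ldots\in K$ with

$$x_i\notin\sum_{u<i}[-1,1]x_u+mD_0.$$

If $m$ points could be chosen, the $2^m$ vectors $\frac1m\sum_{i\in I}x_i\in K$, for $I\subset\{1,\dots,m\}$, would have pairwise differences outside $D_0$. To see this, consider the largest index at which two subsets differ. This contradicts $N(K,D_0)\le e^{\kappa_1}<2^m$. So the process stops with fewer than $m$ points, and $K\subset\sum_u[-1,1]x_u+mD_0$.

Let $q'$ be the average of the probability vectors $(|x_{uj}|/\|x_u\|)_j$, or $\bar q$ if no point was chosen. Set

$$q_j=\frac1{2p}+\frac{\bar q_j+q'_j}4.$$

Then $|\cdot|_q\le2|\cdot|_{\bar q}$, and $|x_u|_q\le2\sqrt m\|x_u\|\le4\sqrt m\,a\nu$ by (6). Every $v\in K$ can therefore be written as $v'+v''$ with $|v'|_q\lesssim a\nu$ and $\|v''\|\lesssim a$.

**Finer scales.** Take common refinements of the covers in Lemma A.3. This gives nested partitions of $K$ whose $l$-th member has at most $e^{2\kappa_14^l}$ cells, each with differences in $D_l$. Choose a point in each cell. Let $\pi_l(v)$ be the point chosen in the cell of $v$, and let $\pi_{-1}(v)=0$.

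For $0\le l\le J$, the increment $\pi_l(v)-\pi_{l-1}(v)$ lies in $D_{l-1}$, or in $K$ if $l=0$. It is therefore within $\ell_1$-distance $\lesssim a$ of a vector $y_l(v)$ with $|y_l(v)|_q\lesssim a\nu2^{-l}$. We choose $y_l(v)$ to depend only on the cell of $v$ at level $l$.

Let $y(v)=\sum_{l\le J}y_l(v)$ and $V=\{\pm y(v):v\in K\}$. Since $\|v-\pi_J(v)\|\le3\kappa_1a$, we have $\|v-y(v)\|\lesssim a$, which is item 1. Item 3 follows from counting cells. For item 2, the maximal inequality for finitely many Gaussians gives

$$\mathbb E\max_{v\in V}\langle G_q,v\rangle\le\sum_{l\le J}\mathbb E\max_{v\in K}|\langle G_q,y_l(v)\rangle|\lesssim\sum_{l\le J}a\nu2^{-l}\sqrt{\kappa_14^l}\lesssim a\nu.\qquad∎$$

## Appendix B. Proof of Utility (Theorem 3.3)

### B.1 Inner Loop

**Lemma B.1.** *Condition on the start of round $s$, and suppose $w^*\in W$. With probability at least $1-4\delta_0$, all $w\in W$ satisfy*

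$$F(\hat w)-F(w^*)+\psi_{\hat\theta}(w^*)-\psi_{\hat\theta}(w)\le\Delta_s/2.$$

*Proof.* Put $\nu_0=\nu/(2\sqrt S)$ and $l=\log(1/\delta_0)$. Let $z_t,\tau_t$ be the values before step $t$, and let $j_t,\eta_t$ be the draws at that step. The function $h$ is a seminorm. The function $\varphi$ is convex and $1$-Lipschitz, with $\varphi\le\psi$ on $W$.

**Properties of the potential.** By Theorem 3.1, $V$ is within distance $\beta$ of $K$, and $\mathbb Eh(G_q/\nu_0)\le\beta$. For $v\in V$, symmetry gives $\sqrt{2/\pi}\,|v|_q\le\mathbb Eh(G_q)$, so

$$\|v\|\le|v|_q\le\sqrt{\pi/2}\,\beta\nu_0\le2\beta\nu_0.$$

Gaussian concentration for Lipschitz functions then yields

$$\mathbb E\,e^{h(G_q/\nu_0)/\beta}\le e^{1+\pi/4}\le e^2.\tag{9}$$

The covariance of $G_q/\nu_0$ is $\operatorname{diag}\tau_0$, and $h\le\tilde h\le h+\beta$. Thus $\Phi(0,\tau_0)\le3\beta$. Jensen's inequality gives $\Phi(z,\tau)\ge h(z)$. Differentiating, $\nabla_z\Phi\in\operatorname{conv}V$ and

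$$\langle x,\nabla_z^2\Phi\,x\rangle\le\Big(\frac1\gamma+\frac1\beta\Big)\max_{v\in V}\langle x,v\rangle^2\le4\beta\nu_0^2(2+\log|V|)\|x\|_\infty^2.\tag{10}$$

**Privacy noise.** Let $\mathcal G$ be the event that each $j$ is drawn at most $2Tq_j$ times. On $\mathcal G$, the update of $\tau$ is never truncated. Chebyshev's inequality gives $\Pr[\mathcal G^c]\le2p^2/T\le\delta_0$.

Write $g_t=\nabla f(u_t)$ and $x_t=(g_{t,j_t}e_{j_t}/q_{j_t}+\nabla\varphi(u_t))/T$, so that $\|x_t\|_\infty\le3p/T$. In an untruncated step, the variance added to $z$ equals the variance removed from $\tau$. Hence, given the past and $j_t$,

$$\mathbb E_{\eta_t}e^{\Phi(z_{t+1},\tau_{t+1})/\beta}=e^{\Phi(z_t-x_t,\tau_t)/\beta}\le e^{(\Phi(z_t,\tau_t)-\langle x_t,u_t-c\rangle)/\beta+1/T},$$

where we used (10) and the choice of $T$. Iterating,

$$\mathbb E\Big[1_{\mathcal G}\,e^{(h(z_T)+\sum_t\langle x_t,u_t-c\rangle)/\beta}\Big]\le e^4.$$

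Let $\zeta=\frac1T\sum_t\eta_te_{j_t}/q_{j_t}$. Given indices in $\mathcal G$, this vector is Gaussian with covariance at most $\operatorname{diag}\tau_0$. By (9) and convexity, $\mathbb E[1_{\mathcal G}e^{h(\zeta)/\beta}]\le e^2$. So, with probability at least $1-3\delta_0$,

$$h(z_T)+\sum_t\langle x_t,u_t-c\rangle\le\beta(4+l),\qquad h(\zeta)\le\beta(2+l).\tag{11}$$

**Sampling error.** The vectors $y_t=g_{t,j_t}e_{j_t}/q_{j_t}-g_t$ are martingale differences with $\mathbb E\|y_t\|_2^2\le2p^2$. Let $y=\frac1T\sum_ty_t$ and $y'=\frac1T\sum_t\langle y_t,u_t-c\rangle$. Both $h(y)$ and $y'$ have second moment at most $8\beta^2\nu_0^2p^2/T$. So, with probability at least $1-\delta_0$,

$$h(y)+|y'|\le\beta.\tag{12}$$

**Conclusion.** Assume (11) and (12). We have $\frac1T\sum_t(g_t+\nabla\varphi(u_t))=-z_T-\zeta-y$. Therefore every $u\in c+V$ satisfies

$$\frac1T\sum_t\langle g_t+\nabla\varphi(u_t),u_t-u\rangle\le\beta(7+2l).$$

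Let $\bar g$ and $\bar u$ be the averages of the $g_t$ and the $u_t$. By convexity, the left side is at least

$$f(\bar u)+\varphi(\bar u)-f(w^*)+\langle\bar g,w^*-u\rangle-\varphi(u).$$

Since $f$ is $1$-Lipschitz, $F(\hat w)\le f(\bar u)+\varphi(\bar u)$. Given $w\in W$, choose $u\in c+V$ with $\|u-w\|\le\beta$. Then

$$F(\hat w)-F(w^*)+\psi_{\bar g}(w^*)-\psi_{\bar g}(w)\le\beta(9+2l).$$

It remains to replace $\bar g$ by $\hat\theta$. We have $\frac1T\sum_t\hat g_t=\bar g+y+\zeta$, and some point of $\Theta'$ is within $h$-distance $\beta$ of $\bar g$. Hence

$$h(\hat\theta-\bar g)\le2h(y+\zeta)+\beta\le\beta(7+2l).$$

Since $w^*-w\in K$ is within distance $\beta$ of $V$, we get $|\langle\hat\theta-\bar g,w^*-w\rangle|\le\beta(9+2l)$. The total is $\beta(18+4l)=\Delta_s/2$. ∎

### B.2 Outer Loop

**Lemma B.2.** *Let $x\in W(\theta,\Delta)$. Suppose that $\psi_{\theta'}(w)>\psi_{\theta'}(x)$ whenever $\psi_\theta(w)=\Delta$. Then all minimizers of $\psi_{\theta'}$ lie in $W(\theta,\Delta)$.*

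*Proof.* A closed convex function is continuous on segments in its domain. The segment from $x$ to a minimizer outside $W(\theta,\Delta)$ would thus contain a point $w$ with $\psi_\theta(w)=\Delta$. Convexity gives $\psi_{\theta'}(w)\le\psi_{\theta'}(x)$, a contradiction. ∎

*Proof of Theorem 3.3.* **Initialization.** By (3), (6) and $\Gamma\ge4$, we have $\operatorname{diam}W(\theta,\Delta)\le\nu\Delta/2$ for $\theta\in\Theta$ and $\Delta\ge a$.

Let $\theta,\theta'\in\Theta$ with $\|\theta-\theta'\|_\infty\le1/\nu$, and let $x$ minimize $\psi_\theta$. If $\psi_\theta(w)=a$, then

$$\psi_{\theta'}(w)-\psi_{\theta'}(x)=a+\langle\theta'-\theta,w-x\rangle\ge a/2.$$

By Lemma B.2, minimizers of $\psi_\theta$ and $\psi_{\theta'}$ are within distance $\nu a/2$. Fix a minimizer $w_0$ of $\psi$. Taking $\lceil\nu\rceil$ such steps shows that every minimizer of every $\psi_\theta$, for $\theta\in\Theta$, is within distance $\nu^2a$ of $w_0$.

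The point $w^*$ minimizes $\psi_{\theta^*}$ for some $\theta^*\in\partial f(w^*)\subset\Theta$. Hence

$$\psi_0(w^*)=\psi(w^*)-\psi(w_0)\le f(w_0)-f(w^*)\le\nu^2a\le\Delta_0.$$

**Contraction.** Suppose that $\psi_{\theta^s}(w^*)\le\Delta_s$ and that the event of Lemma B.1 holds. Since $F(\hat w)\ge F(w^*)$, every $w\in W$ satisfies

$$\psi_{\theta^{s+1}}(w)-\psi_{\theta^{s+1}}(w^*)\ge\tfrac12\big(\psi_{\theta^s}(w)-\Delta_s\big)-\tfrac14\Delta_s.$$

The right side is positive when $\psi_{\theta^s}(w)=2\Delta_s$. By Lemma B.2, we may take $w$ to be a global minimizer of $\psi_{\theta^{s+1}}$. This gives $\psi_{\theta^{s+1}}(w^*)\le\frac34\Delta_s=\Delta_{s+1}$.

**Output.** All rounds succeed with probability at least $1-4S\delta_0=1-1/(12\nu^2)$. In that case, Lemma B.1 in the last round with $w=w^*$ gives $F(w_{priv})-F(w^*)\le a/2$.

In every case, $w_{priv}\in W(\theta,2a)$ for some $\theta\in\Theta$. Then $\|w_{priv}-w^*\|\le\nu a+2\nu^2a$, and

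$$F(w_{priv})-F(w^*)\le\psi_\theta(w_{priv})+2\|w_{priv}-w^*\|\le6\nu^2a.$$

The expected excess risk is at most $a/2+a/2=a$. ∎

## Appendix C. Proof of Lower Bounds

### C.1 Proof of Theorem 4.1

Here $\|\cdot\|=\|\cdot\|_{1,L}$, and we do not need $\nu\ge2$. Let $\theta\in\Theta_{L/512}$ and $W=W(\theta,a)$ satisfy $\mathcal E_L(W)\ge512a$. Choose $r$ whose value in the definition of $\mathcal E_L(W)$ exceeds half the supremum, and let $N=N(W,r)\ge2$.

We first note that $\log N<4p$. Indeed, a volume comparison gives $N\le17^pN(W,4r)$. If $\log N\ge4p$, then $\log N(W,4r)\ge\frac14\log N$, so the value at $4r$ would be at least twice the value at $r$.

A maximal separated set provides $x_1,\dots,x_N\in W$ at pairwise distances greater than $r/2$. Let

$$m=\min\Big\{n,\Big\lfloor\sqrt{\log N/(4\rho)}\Big\rfloor\Big\},\qquad t=m/n.$$

Since $\rho\le1/6$, we have $m\ge1$. It follows that $tr\ge64a$ and $t^2\le\min\{1,p/\nu^2\}$.

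With $H=\|\cdot\|$, define the losses

$$\ell(w;0)=\langle\theta,w\rangle,\qquad\ell(w;i)=\langle\theta,w\rangle+\tfrac12H(w-x_i).$$

Let $D_i$ contain $m$ copies of $i$ and $n-m$ copies of $0$, and let $P_i$ be the output law on $D_i$. Group privacy bounds the Rényi divergence of order $2$ between $P_i$ and $P_0$ by $2\rho m^2\le\frac12\log N$.

The balls $B_i$ of radius $r/4$ around the $x_i$ are disjoint, so $P_0(B_i)\le1/N$ for some $i$. By Cauchy–Schwarz,

$$P_i(B_i)\le\big(\sqrt N\,P_0(B_i)\big)^{1/2}\le N^{-1/4}<6/7.$$

On $D_i$, every $w\notin B_i$ has $F(w)-F(x_i)\ge tr/8-a\ge7a$. The expected excess risk is thus at least $a$.

For the smooth case, use the Huber function

$$H(v)=\sum_j\min_u\Big\{L_j|u|+\frac{M_j}{2t}(v_j-u)^2\Big\}.$$

Then $f$ is $M$-component-smooth on each $D_i$. Moreover $H(0)=0$ and $H(v)\ge\|v\|-\frac t2\sum_jL_j^2/M_j$, so the bound decreases by at most $\frac{t^2}4\sum_jL_j^2/M_j$. ∎

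### C.2 Proof of Theorem 4.2

Take $L=(1,\dots,1)$ and $\Gamma'\ge2$. Let $W=W(\theta,a)$ satisfy $\|\theta\|_\infty\le1/2$ and $\mathcal E(W)\ge\Gamma'a$, and let $c$ minimize $\psi_\theta$.

**Finding a cube.** Write $v^*_k$ for the $k$-th largest absolute entry of $v$, and let

$$\omega=\max_{v\in W-c}\ \max_{k\le p}\ k\,v_k^*\min\{1,\sqrt k/\nu\}.$$

Every $v\in W-c$ has $v_k^*\le\omega(1/k+\nu k^{-3/2})$, so $\operatorname{diam}W=O(\lambda\omega\nu)$. For an integer $k\le\nu^2$, keep the $k$ largest entries of $v$ and round them to multiples of $\omega/k$. This yields $e^{O(\lambda k)}$ possible vectors, with error $O(\lambda\omega\nu/\sqrt k)$. Therefore $\mathcal E(W)\lesssim\omega$, and a suitable $\Gamma'\lesssim1$ ensures $\omega\ge3200a$.

Let $(v,k)$ attain $\omega$, and put $b=v_k^*/2$. By separability, the box with corners $c$ and $c+v$ lies in $W$. So $W$ contains a cube $c'+b[-1,1]^{\mathcal J}$ with $|\mathcal J|=k$.

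**Fingerprinting.** Let $m=\min\{n,\lfloor\sqrt k/(10\epsilon)\rfloor\}\ge1$. Draw $\mu$ uniformly from $[-1,1]^{\mathcal J}$, and then $x_1,\dots,x_m\in\{\pm1\}^{\mathcal J}$ with independent entries and mean $\mu$. Record $i\le m$ has loss

$$\langle\theta,w\rangle+\tfrac12\sum_{j\in\mathcal J}|w_j-c'_j-bx_{ij}|,$$

and the other records have loss $\langle\theta,w\rangle$. Let $y$ be the restriction of $(w_{priv}-c')/b$ to $\mathcal J$, clipped to $[-1,1]$. Let $\bar x$ be the average of the $x_i$. Comparing with the best vertex of the cube, the excess risk is at least

$$\frac{mb}{2n}\big(\|\bar x\|-\langle y,\bar x\rangle\big)-a.$$

Let $Z_i=\langle y,x_i-\mu\rangle$, so that $|Z_i|\le2k$. If the algorithm's input $x_i$ is replaced by an independent copy, this statistic has mean zero and second moment at most $k$. Applying privacy to its positive and negative parts gives $\mathbb EZ_i\le2\epsilon\sqrt k+4k\delta$. Hence $\sum_i\mathbb EZ_i\le0.3k$.

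On the other hand, integration by parts gives

$$\sum_i\mathbb EZ_i=\sum_j\mathbb E\big[(1-\mu_j^2)\,\partial_{\mu_j}\mathbb E[y_j\mid\mu]\big]=2\,\mathbb E\langle y,\mu\rangle.$$

So $\mathbb E\langle y,\bar x\rangle\le0.15k+0.3k$, while $\mathbb E\|\bar x\|\ge\mathbb E\|\mu\|=k/2$. Since $m/n\ge\frac1{20}\min\{1,\sqrt k/\nu\}$, the expected excess risk is at least $\omega/1600-a\ge a$. ∎

### C.3 Proof of Theorem 4.3

Let $N=\lceil e^{n^2}\rceil$. By Hoeffding's inequality, for some $p=O(n^6)$ there are $v_1,\dots,v_N\in\{\pm1\}^p$ with $|\langle v_i,v_{i'}\rangle|\le p/n^2$ for $i\ne i'$. Let $W$ be their convex hull. The $v_i$ are at distance at least $3/4$ from each other, so $\mathcal E_L(W)\ge1/2$. Theorem 4.1 gives the zCDP bound.

**A stable solution.** For $x\in\mathbb R^N$, put $Ax=\sum_ix_iv_i$. Then

$$\|Ax\|_{1,L}\le\|Ax\|_2/\sqrt p\le\|x\|_2+\|x\|_1/n.$$

Let $\mu=(\log(5n/\delta)/(n\epsilon))^{1/3}$. We may assume $\mu\le1$, since $W$ has diameter at most $2$. Let $x$ minimize $f(Ax)+\frac\mu2\|x\|_2^2$ over the simplex. By strong convexity, the Euclidean distance $u$ between the solutions for neighboring datasets satisfies $\mu u^2\le\frac2n(u+\frac2n)$. Hence $u\le\Delta:=4/(\mu n)$.

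**The mechanism.** Let $\sigma=\Delta\sqrt{3\log(5/\delta)}/\epsilon$ and $\tau=3\Delta\log(5n/\delta)/\epsilon=12\mu^2$. The vector $x'=(x-\tau)_+$ has sensitivity at most $\Delta$ and at most $1/\tau\le n$ nonzero entries. Add $\mathcal N(0,\sigma^2)$ noise to these entries, set values below $\tau$ to zero, and project onto the simplex to obtain $\hat x$. Output $A\hat x$.

**Privacy.** Fix neighboring datasets, and consider instead adding noise on the union of their two supports. This variant is a post-processed Gaussian mechanism, so its two output laws are $(\epsilon,\delta/5)$-indistinguishable. On either dataset, it differs from our mechanism only if one of at most $n$ pure noise entries reaches $\tau$. That has probability at most $ne^{-\tau^2/(2\sigma^2)}\le\delta/5$. Since $2+e^\epsilon\le5$, our mechanism is $(\epsilon,\delta)$-DP.

**Utility.** We have $\|x-x'\|_2^2\le\tau$. Before the projection, each nonzero entry of $x'$ changes by at most $\tau$ plus the size of its noise, and $\sigma\le\tau$. Thus $\mathbb E\|\hat x-x\|_2\le3\sqrt\tau$. The excess risk is at most $\mu/2+3\sqrt\tau+2/n=O(\mu)$. ∎

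## Appendix D. Monotone Arrays

Constants here depend on $d$. For a power of two $k\le m$, split the grid into $k^d$ equal blocks indexed by $b\in\{0,\dots,k-1\}^d$.

The oscillations of a monotone array on the blocks of one diagonal sum to at most $1$, and there are at most $dk^{d-1}$ diagonals. The array is therefore within distance $O(1/k)$ of one that is constant on blocks with values in $\frac1k\mathbb Z\cap[0,1]$. This gives $\log N(W,O(1/k))\le k^d\log(k+1)$. At scales $r=O(1/m)$, Appendix C.1 shows that we need only consider those with $\log N(W,r)<4p$.

Conversely, for every choice of bits $\eta_b\in\{0,1\}$, the array equal to $(\|b\|_1+\eta_b)/(dk)$ on block $b$ is in $W$. By the Gilbert–Varshamov bound, $e^{\Omega(k^d)}$ of these arrays are at pairwise distance $\Omega(1/k)$.

Up to logarithmic factors, $\mathcal E_L(W)$ is thus $\max_{k\le m}k^{-1}\min\{1,k^{d/2}/\nu\}$. Together with (2), this proves (4). ∎
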